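# THE EXACT STEP-SIZE RANGE OF A VISCOSITY METHOD FOR EQUILIBRIUM PROBLEMS, FIXED POINT PROBLEMS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou and Song introduced a viscosity scheme for finding a common solution of a monotone equilibrium problem, a fixed point problem for a nonexpansive mapping, and a variational inequality for an $\alpha$-inverse-strongly monotone mapping in a Hilbert space. Their theorem requires step sizes below $2\alpha$. We determine the exact range. Let $\beta\in(0,1)$ be the weight of the previous iterate and $\mu\in(0,1)$ the weight of the nonexpansive mapping. With constant parameters and the usual vanishing, nonsummable viscosity coefficients, the scheme converges strongly to a common solution of every consistent problem if and only if the step size satisfies
$$\lambda\le 2\alpha\min\{2,\;1+\beta/(1-\mu)\}.$$
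Below this bound, slowly varying steps are also allowed. We obtain the exact bound for an under-relaxed equilibrium resolvent as well. In the new range an iteration may move away from the solution, and the proof uses a Lyapunov function in place of the distance to a solution.

**Key words.** Viscosity approximation method; Equilibrium problem; Inverse-strongly monotone mapping; Nonexpansive mapping; Optimal step size; Lyapunov function.

**AMS subject classifications.** 47H05, 47H09, 47J25, 65K15

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Thus $y=P_Cx$ exactly when $y\in C$ and $\langle x-y,\xi-y\rangle\le0$ for all $\xi\in C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\kappa$-Lipschitz for some $\kappa\in(0,1)$. We write $\operatorname{Fix}(S)$ for the fixed point set of $S$.

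A bifunction $F:C\times C\to\mathbf R$ defines an equilibrium problem with solution set
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
We use the standard assumptions:

(A1) $F(x,x)=0$ on $C$;

(A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(A3) $\limsup_{\theta\downarrow0}F(\theta z+(1-\theta)x,y)\le F(x,y)$ for $x,y,z\in C$;

(A4) every function $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([5, 7]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one point $T_rx\in C$ with*
$$F(T_rx,y)+\tfrac1r\langle y-T_rx,\,T_rx-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

The defining inequality shows that $T_rx=T_{r'}\big(T_rx+\frac{r'}{r}(x-T_rx)\big)$. Hence
$$\|T_{r'}x'-T_rx\|\le\|x'-x\|+|1-r'/r|\,\|x-T_rx\|. \tag{1.1}$$

Let $\alpha>0$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
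$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\quad\text{for all }x,y\in C.$$
Such a mapping is $1/\alpha$-Lipschitz, and $I-\lambda A$ is nonexpansive for $0<\lambda\le2\alpha$. For every $\lambda>0$, the set
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}$$
equals $\operatorname{Fix}(P_C(I-\lambda A))$. Consequently, if $S:C\to C$ is nonexpansive, then
$$\Omega=\operatorname{Fix}(S)\cap EP(F)\cap VI(C,A)$$
is closed and convex. If $\Omega\ne\emptyset$ and $f:C\to C$ is a contraction, there is a unique $p$ with $p=P_\Omega f(p)$.

The viscosity method is due to Moudafi [11]. Iiduka and Takahashi [8] gave a strongly convergent method for $\operatorname{Fix}(S)\cap VI(C,A)$, and S. Takahashi and W. Takahashi [16] gave one for $\operatorname{Fix}(S)\cap EP(F)$. To treat all three problems, Wang, Zhou and Song [17] proposed
$$\begin{cases}u_n=T_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Su_n+(1-\mu)P_C(u_n-\lambda_nAu_n)\big),\end{cases}\tag{1.2}$$
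where $\alpha_n+\beta_n+\gamma_n=1$. They obtained strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n$ stays away from $0$ and $1$, $r_n$ stays away from $0$, both $r_n$ and $\lambda_n$ vary slowly, and $\lambda_n$ lies in a compact subinterval of $(0,2\alpha)$.

Later work has relaxed control conditions of this kind. For strongly quasi-nonexpansive steps, the subsequence arguments of Maingé [10] and of Saejung and Yotkaew [13] avoid assumptions on successive differences of the parameters. Sulaver [15] determined how fast $r_n$ may tend to zero in a related scheme. Steps longer than $2\alpha$ can be treated by the calculus of conically averaged mappings of Bartz, Dao and Phan [3], and this gives the best range for (1.2) that we can derive from the literature. Indeed, let $\lambda<4\alpha$ and $\nu=\mu+2\alpha(1-\mu)/(4\alpha-\lambda)<2$. By [3, Propositions 2.4, 2.5 and 3.3], the mapping $(\mu S+(1-\mu)P_C(I-\lambda A))T_r$ is conically $1/(2-\nu)$-averaged. Its relaxation with weight $1-\beta$ is therefore averaged if
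$$\lambda<2\alpha\Big(1+\frac{\beta}{1-\mu+\beta}\Big). \tag{1.3}$$

We prove that for $\mu\in(0,1)$ and constant parameters $\beta_n=\beta\in(0,1)$, $\lambda_n=\lambda$, $r_n=r$, the exact condition for convergence on all consistent problems is
$$\lambda\le2\alpha\min\Big\{2,\ 1+\frac{\beta}{1-\mu}\Big\}. \tag{1.4}$$
This range is strictly larger than (1.3) for all $\beta,\mu\in(0,1)$. For $\beta=\mu=\frac12$, the bound is $2\alpha$ in [17], $3\alpha$ in (1.3), and $4\alpha$ in (1.4). In the range (1.4) the underlying iteration mapping need not be quasi-nonexpansive (Remark 2.6). Our theorem also covers variable parameters and a relaxed resolvent, and it contains [17, Theorem 2.1] for $0<\mu<1$.

The proof uses the fact that $P_C$, unlike a general $T_r$, is the resolvent of a subdifferential. The idea of exploiting this through the subgradient inequality at successive iterates comes from the multiplier method of Zames and Falb [19]; see [9] for its use in optimization. Gap functions and function values appear in Lyapunov functions for continuous-time dynamics in [1, 12, 18]. Santamaria [14] uses a Lyapunov function independent of the relaxation parameter for an extended Douglas–Rachford method. What is new here is the function (2.8) and the identity (2.14), which handle the projection, an arbitrary equilibrium resolvent and an arbitrary nonexpansive mapping together, with no loss in the step size.

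We need two more standard facts.

**Lemma 1.2** (demiclosedness; see [4]). *If $S:C\to H$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 1.3.** *Let $V_n\ge0$, $\theta_n\in[0,1]$ and $\sum\theta_n=\infty$. Suppose that for every $\varepsilon>0$ we have $V_{n+1}\le(1-\theta_n)V_n+\varepsilon\theta_n$ for all large $n$. Then $V_n\to0$.*

Indeed, $(V_{n+1}-\varepsilon)_+\le(1-\theta_n)(V_n-\varepsilon)_+$ for large $n$, so $\limsup V_n\le\varepsilon$.

## 2. Main result

For $\beta,\mu\in(0,1)$ and $t\in[0,1]$, put $m=1-\mu$, $\tau=t/(2-t)$ and
$$\Lambda(\beta,\mu,t)=2\alpha\left(1+\frac{1}{m\tau+\max\{\mu,\ m(1-\beta)/\beta\}}\right).$$
We study the scheme
$$\begin{cases}u_n=(1-t)x_n+tT_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Su_n+(1-\mu)P_C(u_n-\lambda_nAu_n)\big).\end{cases}\tag{2.1}$$
For $t=1$ this is (1.2), and $\Lambda(\beta,\mu,1)$ is the right side of (1.4).

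**Theorem 2.1.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $S:C\to C$ be nonexpansive, and suppose that $\Omega\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $\kappa$. Fix $\beta,\mu\in(0,1)$ and $t\in(0,1]$. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, let $\lambda_n\in[\lambda_-,\lambda_+]\subset(0,\infty)$ and $r_n>0$, and assume that*
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\beta_n\ge\beta\text{ for large }n,\quad\limsup\beta_n<1,\quad\liminf r_n>0.$$
*Put $\delta_n=|\lambda_{n+1}-\lambda_n|+|r_{n+1}/r_n-1|$, and suppose that one of the following holds:*

(i) *$\lambda_+<\Lambda(\beta,\mu,t)$ and $\delta_n\to0$;*

(ii) *$\lambda_+=\Lambda(\beta,\mu,t)$ and $\delta_n=O(\alpha_n)$.*

*Then, for every $x_1\in C$, the sequences $\{x_n\}$ and $\{u_n\}$ in (2.1) converge strongly to the point $p=P_\Omega f(p)$.*

*Proof.* The proof has seven steps.

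**Step 1. Constants and notation.**

After discarding finitely many indices, we may assume that $\gamma_n\in[\gamma_0,1-\beta]$, $r_n\ge r_0$ and $\delta_n\le1$, where $\gamma_0,r_0>0$. Choose $\ell>1$ with $\lambda_+\le2\alpha\ell\le\Lambda(\beta,\mu,t)$, the second inequality being strict in case (i). Define $L>1$ and $N,K,J>0$ by
$$\frac1{L-1}=\frac1{\ell-1}-m\tau,\qquad N=\mu+mL,\qquad K=\frac LN,\qquad J=\frac{L-1}N=K-\frac1N.$$
Then $1/(L-1)\ge\max\{\mu,m(1-\beta)/\beta\}$. Since $N=1+m(L-1)$, this says that
$$\mu(L-1)\le1,\qquad 1-\beta\le1/N. \tag{2.2}$$
Both inequalities are strict in case (i).

Let $\psi(\xi)=\langle Ap,\xi-p\rangle$. This function is nonnegative on $C$. For $x\in C$, $\lambda\in[\lambda_-,\lambda_+]$ and $r>0$, define the points
$$u=(1-t)x+tT_rx,\qquad z=u-\lambda(Au-Ap),\qquad y=P_C(u-\lambda Au)=P_C(z-\lambda Ap),$$
the residuals
$$e=x-u,\qquad a=u-z,\qquad b=z-y,\qquad s=x-Su,$$
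and their combinations
$$j=e+a,\qquad h=\mu s+mj,\qquad v=s-j/L,\qquad q=h+mb.$$
All residuals vanish at $x=p$, and $q=x-(\mu Su+my)$. Direct expansion gives
$$j=K(h-\mu v),\qquad \mu\|s\|^2+\frac mL\|j\|^2=\frac1N\|h\|^2+\mu mK\|v\|^2. \tag{2.3}$$
These identities also hold for the differences of these vectors at two points. The characterization of $P_C$ gives
$$\langle b,\xi-y\rangle\le\lambda\psi(\xi)-\lambda\psi(y)\quad(\xi\in C),\qquad\text{so}\qquad 0\le\lambda\psi(y)\le\langle b,y-p\rangle. \tag{2.4}$$
We measure the total residual by
$$R=\|e\|^2+\|a\|^2+\|b\|^2+\|s\|^2+\lambda\psi(y).$$

In this proof, the constants $M$ and those implicit in $\lesssim$ and $O(\cdot)$ are independent of the points of $C$, of $\lambda\in[\lambda_-,\lambda_+]$, $r>0$, $\gamma\in[\gamma_0,1-\beta]$, and of $n$. The value of $M$ may change from line to line.

**Step 2. A two-point inequality.**

Fix $\lambda$ and $r$. For $x,x'\in C$, let $\Delta$ denote the value at $x'$ minus the value at $x$. Put $k=m\tau(1-1/\ell)\in(0,1)$. We claim that
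$$E(x,x'):=2\langle\Delta h,\Delta x\rangle-\frac1N\|\Delta h\|^2-\mu mK\|\Delta v\|^2\ \ge\ \|\Delta e+k\Delta a\|^2 \tag{2.5}$$
and
$$\|\Delta e\|^2+\|\Delta a\|^2\lesssim\sqrt{E(x,x')}\,\|\Delta x\|. \tag{2.6}$$

Since $I-T_r$ is firmly nonexpansive, $\langle\Delta e,\Delta x\rangle\ge\|\Delta e\|^2/t$. Using also $\lambda\le2\alpha\ell$, we obtain
$$\|\Delta u\|^2\le\|\Delta x\|^2-\frac1\tau\|\Delta e\|^2,\qquad\langle\Delta e,\Delta u\rangle\ge0,\qquad2\langle\Delta a,\Delta u\rangle\ge\frac1\ell\|\Delta a\|^2. \tag{2.7}$$
Now $x-s=Su$ and $x-j=u-a$. Therefore
$$\begin{aligned}\mu\|\Delta x-\Delta s\|^2+m\|\Delta x-\Delta j\|^2&\le\|\Delta u\|^2+m(1-1/\ell)\|\Delta a\|^2\\&\le\|\Delta x\|^2-\frac1\tau\|\Delta e\|^2+\frac k\tau\|\Delta a\|^2.\end{aligned}$$
The definition of $L$ gives $m(1-1/L)=k/(\tau(1-k))$. Expanding the left side and using (2.3), we find
$$E(x,x')\ge\frac1\tau\Big(\|\Delta e\|^2-k\|\Delta a\|^2+\frac k{1-k}\|\Delta e+\Delta a\|^2\Big)=\frac{\|\Delta e+k\Delta a\|^2}{\tau(1-k)}.$$
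This proves (2.5).

By (2.7) and (2.5),
$$\frac k{2\ell}\|\Delta a\|^2\le\langle\Delta e+k\Delta a,\Delta u\rangle\le\sqrt{E(x,x')}\,\|\Delta x\|.$$
Also $\|\Delta e+k\Delta a\|\lesssim\|\Delta x\|$, so $\|\Delta e+k\Delta a\|^2\lesssim\sqrt{E(x,x')}\,\|\Delta x\|$. These two estimates give (2.6).

**Step 3. The Lyapunov function.**

Define
$$V=\|x-p\|^2+G,\qquad G=JK\big(\|h\|^2+\mu m\|v\|^2\big)-mJ\big(\|b\|^2+2\lambda\psi(y)\big). \tag{2.8}$$
We first estimate the dependence on $(x,\lambda,r)$. Let primes denote values at another triple $(x',\lambda',r')$, and put
$$d=\|x'-x\|+\big(|\lambda'-\lambda|+|r'/r-1|\big)\sqrt R.$$
We claim that
$$|G'-G|+|R'-R|\lesssim d(\sqrt R+d). \tag{2.9}$$

By (1.1), $\|u'-u\|\le d$. Moreover $a'-a=\lambda'(Au'-Au)+(\lambda'/\lambda-1)a$. Hence each of $e,s,a,z$ changes by $O(d)$. The vector $b-\lambda Ap$ is normal to $C$ at $y$, so $y=P_C(y+(\lambda'/\lambda)b-\lambda'Ap)$. It follows that
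$$\|y'-y\|\le\|z'-z\|+|1-\lambda'/\lambda|\,\|b\|\lesssim d,$$
and $b$ also changes by $O(d)$. Applying (2.4) at both triples gives
$$|\psi(y')-\psi(y)|\le\lambda_-^{-1}\max\{\|b\|,\|b'\|\}\,\|y'-y\|\lesssim d(\sqrt R+d).$$
Finally, $|\lambda'-\lambda|\psi(y)\lesssim d\sqrt R$. This proves (2.9).

Next we show that
$$R\lesssim\|x-p\|^2,\qquad\frac m{2N}\|x-p\|^2\le V\lesssim\|x-p\|^2. \tag{2.10}$$
The upper bounds follow from (2.9) with base point $p$, where $R=G=0$.

For the lower bound, let $W=\|x-p\|^2+JK(\|h\|^2+\mu m\|v\|^2)$. The inequality $E(p,x)\ge0$ yields
$$\|x-p-Kh\|^2+\mu mK(J+K)\|v\|^2\le W.$$
Since $z-p=(x-p-Kh)+\mu Kv$, (2.4) and the Cauchy–Schwarz inequality give
$$\|b\|^2+2\lambda\psi(y)\le\|z-p\|^2\le\Big(1+\frac{\mu K}{m(J+K)}\Big)W.$$
We have $J\le K$, and $2-\mu L\ge m$ by (2.2). Therefore
$$V\ge\Big(1-mJ-\frac{\mu K}2\Big)W=\frac{2-\mu L}{2N}\,W\ge\frac m{2N}\|x-p\|^2.$$

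**Step 4. A descent identity.**

Keep $\lambda$ and $r$ fixed, let $\gamma\in[\gamma_0,1-\beta]$, and put
$$x^+=x-\gamma q=(1-\gamma)x+\gamma(\mu Su+my)\in C.$$
A superscript $+$ denotes a value at $x^+$, and a dot denotes a difference quotient. For example, $\dot h=(h^+-h)/\gamma$ and $\dot x=-q$. By (2.2), (2.4) and (2.5), the following five numbers are nonnegative:
$$\rho=\frac1N-\gamma,\qquad E_0=E(p,x),\qquad E_1=\frac{E(x,x^+)}{\gamma^2},$$
$$\Pi_0=\langle b,y-p\rangle,\qquad\Pi_1=\frac{\lambda\psi(y^+)-\lambda\psi(y)}\gamma-\langle b,\dot y\rangle.$$
We compute the difference quotients of the three parts of $V$.

The quotient of $\|x-p\|^2$ is $-2\langle h+mb,x-p\rangle+\frac1N\|h+mb\|^2-\rho\|q\|^2$. Use the definition of $E_0$ for $\langle h,x-p\rangle$, and use $x-p=(y-p)+b+Kh-\mu Kv$ for $\langle b,x-p\rangle$. The quotient becomes
$$-\rho\|q\|^2-E_0-2m\Pi_0-\mu mK\|v\|^2-2mJ\langle b,h\rangle+2\mu mK\langle b,v\rangle-m\Big(2-\frac mN\Big)\|b\|^2. \tag{2.11}$$

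The quotient of $\|h\|^2$ is $2\langle h,\dot h\rangle+\gamma\|\dot h\|^2$, and similarly for $v$ and $b$. By the definition of $E_1$,
$$2\langle h,\dot h\rangle=-2m\langle b,\dot h\rangle-\frac1N\|\dot h\|^2-\mu mK\|\dot v\|^2-E_1.$$
Since $K-\gamma=J+\rho$, the quotient of $JK(\|h\|^2+\mu m\|v\|^2)$ is
$$JK\Big(-2m\langle b,\dot h\rangle-\rho\|\dot h\|^2-E_1+2\mu m\langle v,\dot v\rangle-\mu m(J+\rho)\|\dot v\|^2\Big). \tag{2.12}$$

Finally, $\dot b+\dot y=\dot z=-h-mb-K\dot h+\mu K\dot v$. Hence the quotient of $-mJ(\|b\|^2+2\lambda\psi(y))$ is
$$mJ\Big(2\langle b,h\rangle+2m\|b\|^2+2K\langle b,\dot h\rangle-2\mu K\langle b,\dot v\rangle-\gamma\|\dot b\|^2-2\Pi_1\Big). \tag{2.13}$$

Add (2.11)–(2.13). The terms in $\langle b,h\rangle$ and $\langle b,\dot h\rangle$ cancel. The terms containing $v$ or $\dot v$ sum to
$$\mu mK\big(\|b\|^2-\|v-J\dot v-b\|^2-J\rho\|\dot v\|^2\big).$$
Also $2-m/N-2mJ-\mu K=(1-\mu(L-1))/N$. Thus $D:=(V-V^+)/\gamma$ satisfies
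$$\begin{aligned}D={}&\rho\big(\|q\|^2+JK\|\dot h\|^2+\mu mJK\|\dot v\|^2\big)+\frac mN\big(1-\mu(L-1)\big)\|b\|^2\\&+\mu mK\|v-J\dot v-b\|^2+mJ\gamma\|\dot b\|^2+E_0+JKE_1+2m\Pi_0+2mJ\Pi_1.\end{aligned}\tag{2.14}$$
Every term on the right is nonnegative.

**Step 5. The descent controls the residual.**

We show that
$$R\lesssim D\ \text{ in case (i)},\qquad R\lesssim\sqrt D\,\|x-p\|\ \text{ in both cases}. \tag{2.15}$$

In case (i), both inequalities in (2.2) are strict. Hence (2.14) shows that $q$, $\dot v$, $b$ and $v$ are $O(\sqrt D)$. The same then holds for $h=q-mb$, $j=K(h-\mu v)$ and $s=v+j/L$. By (2.5), $e+ka=O(\sqrt D)$. Since $j=e+a$ and $k<1$, both $e$ and $a$ are $O(\sqrt D)$. Finally, $\lambda\psi(y)\le\Pi_0\lesssim D$. This proves the first estimate.

For the second estimate we use only the second line of (2.14). Define $Y\ge0$ by $Y^2=\sqrt D\,\|x-p\|$. By (2.10), $D\le V/\gamma_0\lesssim\|x-p\|^2$, so $D\lesssim Y^2$. Also $\|q\|\lesssim\|x-p\|$. Applying (2.6) to the pairs $(p,x)$ and $(x,x^+)$ shows that $e,a,\dot e,\dot a$ are $O(Y)$. Hence so are $j$ and its difference quotient. From (2.14) we now obtain
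$$\dot b=O(Y),\qquad s-b=J\dot s+O(Y),\qquad\Pi_0+\Pi_1\lesssim Y^2.$$
By (2.4), $\langle b,\dot y\rangle\ge-\Pi_0/\gamma_0-\Pi_1$. Since $\dot y=-q-\dot e-\dot a-\dot b$, it follows that
$$\langle b,q\rangle\le M\big(Y^2+Y\|b\|\big).$$
On the other hand,
$$q=b+\mu(s-b)+mj=b+\mu J\dot s+O(Y).$$
The mapping $x\mapsto Su$ is nonexpansive, so $x\mapsto s$ is monotone and $2$-Lipschitz. Thus $\langle\dot s,q\rangle\le0$ and $\|\dot s\|\le2\|q\|$. Consequently $\|b\|\lesssim\|q\|+Y$, and
$$\|q\|^2\le\langle b,q\rangle+MY\|q\|\le M\big(Y^2+Y\|q\|\big).$$
Therefore $q$, $b$ and $s=(q-mj-mb)/\mu$ are $O(Y)$. Together with $\lambda\psi(y)\le\Pi_0$, this gives $R\lesssim Y^2$.

**Step 6. $\{x_n\}$ is bounded.**

A subscript $n$ denotes a value at $(x_n,\lambda_n,r_n,\gamma_n)$. Put $X_n=\|x_n-p\|$. Scheme (2.1) reads
$$x_{n+1}=x_n^++\alpha_n(f(x_n)-x_n).$$
We have $\|f(x_n)-x_n\|\lesssim1+X_n$ and $\|x_n^+-x_n\|\lesssim\sqrt{R_n}$. In particular, $R_n^+\lesssim R_n$ by (2.9).

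Apply (2.9) to the triples $(x_n^+,\lambda_n,r_n)$ and $(x_{n+1},\lambda_{n+1},r_{n+1})$, for which $d\lesssim\alpha_n(1+X_n)+\delta_n\sqrt{R_n}$. Expanding $\|x_{n+1}-p\|^2$ and using $V_n^+\le V_n-\gamma_0D_n$, we get
$$\begin{aligned}V_{n+1}\le{}&V_n-\gamma_0D_n+2\alpha_n\langle f(x_n)-x_n,x_n-p\rangle\\&+M\delta_nR_n+M\alpha_n(1+X_n)\sqrt{R_n}+M\alpha_n^2(1+X_n)^2.\end{aligned}$$

In case (i), (2.15) gives $M\delta_nR_n\le\gamma_0D_n/3$ for large $n$. In case (ii), (2.10) gives $\delta_nR_n\lesssim\alpha_nX_n\sqrt{R_n}$, so this term is absorbed by the one after it. In both cases, (2.15) and Young's inequality give
$$M\alpha_n(1+X_n)\sqrt{R_n}\le M\alpha_n(1+X_n)^{3/2}D_n^{1/4}\le\frac{\gamma_0}3D_n+M\alpha_n^{4/3}(1+X_n)^2.$$
Furthermore,
$$\langle f(x_n)-x_n,x_n-p\rangle\le-(1-\kappa)X_n^2+\langle f(p)-p,x_n-p\rangle.$$
For large $n$, the term $M\alpha_n^{4/3}X_n^2$ is at most $(1-\kappa)\alpha_nX_n^2$. Since $V_n\lesssim X_n^2$, there is $c\in(0,1]$ such that, for large $n$,
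$$V_{n+1}\le(1-c\alpha_n)V_n+w_n,\qquad w_n=2\alpha_n\langle f(p)-p,x_n-p\rangle+M\alpha_n^{4/3}-\frac{\gamma_0}3D_n. \tag{2.16}$$

As $X_n\lesssim\sqrt{V_n}$, we have $w_n\le\alpha_n(cV_n/2+M_1)$ for some constant $M_1$. Hence $V_{n+1}\le\max\{V_n,2M_1/c\}$ for large $n$. By (2.10), $\{x_n\}$ is bounded.

**Step 7. $x_n\to p$ and $u_n\to p$.**

We finish with a subsequence argument of the kind used in [10, 13]. Let $\varepsilon>0$, and suppose that $w_n>\varepsilon\alpha_n$ along a subsequence. Along it we have $\alpha_n>0$ and
$$D_n\lesssim\alpha_n,\qquad2\langle f(p)-p,x_n-p\rangle>\varepsilon-M\alpha_n^{1/3}.$$
By (2.15), $R_n\to0$ along this subsequence. Passing to a further subsequence, we may assume that $x_n\rightharpoonup\bar x\in C$. Then $u_n\rightharpoonup\bar x$, $y_n\rightharpoonup\bar x$ and $\langle f(p)-p,\bar x-p\rangle\ge\varepsilon/2$.

We check that $\bar x\in\Omega$. Since $u_n-Su_n=s_n-e_n\to0$, Lemma 1.2 gives $\bar x\in\operatorname{Fix}(S)$. By (1.1),
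$$\|x_n-T_{r_0}x_n\|\le2\|x_n-T_{r_n}x_n\|=2\|e_n\|/t\to0,$$
so $\bar x\in EP(F)$. Since $a_n\to0$, we have $Au_n\to Ap$. Thus
$$\alpha\|Au_n-A\bar x\|^2\le\langle Au_n-A\bar x,u_n-\bar x\rangle\to0,$$
and $A\bar x=Ap$. Also $\psi(\bar x)=\lim\psi(y_n)=0$. Hence $\langle A\bar x,\xi-\bar x\rangle=\psi(\xi)\ge0$ for all $\xi\in C$, that is, $\bar x\in VI(C,A)$.

Now $p=P_\Omega f(p)$ gives $\langle f(p)-p,\bar x-p\rangle\le0$, a contradiction. So $w_n\le\varepsilon\alpha_n$ for all large $n$. By (2.16) and Lemma 1.3, $V_n\to0$. By (2.10), $x_n\to p$, and $\|u_n-p\|\le\|x_n-p\|\to0$. $\square$

The next theorem shows that the bound cannot be increased, even in the plane.

**Theorem 2.2.** *Let $\alpha,r>0$, $\beta,\mu\in(0,1)$, $t\in[0,1]$ and $\lambda>\Lambda(\beta,\mu,t)$. There exist $C\subset\mathbf R^2$, data $F,A,S,f$ as in Theorem 2.1 with $\Omega=\{0\}$, and $x_1\in C$ with the following property. If $\beta_n=\beta$, $\lambda_n=\lambda$, $r_n=r$, and $\{\alpha_n\}\subset[0,1-\beta]$ tends to $0$, then the sequence $\{x_n\}$ in (2.1) is either unbounded or equal to a nonzero constant. When $t=0$, one can take $F=0$.*

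*Proof.* Identify $\mathbf R^2$ with $\mathbf C$, with $\langle\xi,\xi'\rangle=\operatorname{Re}(\xi\overline{\xi'})$. Put
$$\ell=\frac\lambda{2\alpha},\qquad\varepsilon=\ell-1>0,\qquad\eta=m\varepsilon,\qquad\sigma=1+(1-\tau)\eta.$$
The hypothesis says that $1/\varepsilon<m\tau+m(1-\beta)/\beta$ or $1/\varepsilon<m\tau+\mu$. These inequalities are equivalent to $\eta>\beta\sigma$ and $\varepsilon>\sigma$, respectively.

For small $\theta>0$, let $\omega=\eta\theta/(2-t)$ and
$$A\xi=\frac{1-e^{i\theta}}{2\alpha}\,\xi,\qquad F(\xi,\xi')=\frac\omega r\langle i\xi,\xi'-\xi\rangle.$$
These will be restricted to $C$. The bifunction satisfies (A1)–(A4), and $T_r\xi=\xi/(1+i\omega)$ whenever this point belongs to $C$. The mapping $A$ is $\alpha$-inverse-strongly monotone and strongly monotone. Thus, if $0\in C$, then $VI(C,A)=\{0\}$ and $0\in EP(F)$. The number $U=1-t+t/(1+i\omega)$ satisfies
$$U=1-i\tau\eta\theta+O(\theta^2),\qquad|U|^2=1-\tau\eta^2\theta^2+O(\theta^3).$$
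For each fixed real $\nu$, we also have
$$|1-\nu(1-e^{i\theta})|^2=1+\nu(\nu-1)\theta^2+O(\theta^3).$$

*Case 1: $\eta>\beta\sigma$.* Take $C=\mathbf C$, $S\xi=e^{i\theta}\xi$, $f=0$ and $x_1=1$. Then
$$x_{n+1}=(\beta+\gamma_nw)x_n,\qquad w=\big(1-(1+\eta)(1-e^{i\theta})\big)U.$$
Here $w=1+i\sigma\theta+O(\theta^2)$ and $|w|^2=1+\eta\sigma\theta^2+O(\theta^3)$. Hence
$$\begin{aligned}|\beta+(1-\beta)w|^2&=1+(1-\beta)\big(|w|^2-1-\beta|w-1|^2\big)\\&=1+(1-\beta)\sigma(\eta-\beta\sigma)\theta^2+O(\theta^3).\end{aligned}$$
Fix $\theta$ so small that this exceeds $1$ and $\operatorname{Re}w>0$. No factor $\beta+\gamma_nw$ vanishes, and $\gamma_n\to1-\beta$. Thus $|x_n|\to\infty$.

*Case 2: $\varepsilon>\sigma$.* Put
$$\zeta=e^{-i(1-\tau)\eta\theta},\quad g=\zeta U,\quad y=\frac{1-\mu g}m,\quad z=\big(1-\ell(1-e^{i\theta})\big)U,\quad b=z-y.$$
Up to errors $O(\theta^2)$, we have $g=1-i\eta\theta$, $y=1+i\mu\varepsilon\theta$ and $b=i\sigma\theta$. Let
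$$C=\{\xi:\langle b,\xi-y\rangle\le0\},$$
so that $P_Cz=y$. For each $\xi\in\{1,\ 1/(1+i\omega),\ g\}$,
$$\langle b,\xi-y\rangle\le-\sigma\mu\varepsilon\theta^2+O(\theta^3).$$
These three points therefore lie in $C$ for small $\theta$, and so does $U$ by convexity.

Since $\mu g+my=1$, we have $\mu|g|^2+m|y|^2=1+\mu m|g-y|^2$. This gives
$$|y|^2=1+\big(\mu\tau\eta^2/m+\mu\varepsilon^2\big)\theta^2+O(\theta^3).$$
Also $|z|^2=1+(\ell\varepsilon-\tau\eta^2)\theta^2+O(\theta^3)$. Using $\ell-\tau\eta-\mu\varepsilon=\sigma$, we obtain
$$2\langle b,y\rangle=|z|^2-|y|^2-|b|^2=\sigma(\varepsilon-\sigma)\theta^2+O(\theta^3).$$
Thus $0\in C$ for small $\theta$.

Take $S\xi=P_C(\zeta\xi)$, $f\equiv1$ and $x_1=1$. Then $\Omega=\{0\}$. If $x_n=1$, then $u_n=U$, $Su_n=g$ and $P_C(u_n-\lambda Au_n)=y$, so $x_{n+1}=1$. The sequence is therefore constant.

When $t=0$, replacing $F$ by $0$ changes neither the iteration nor $\Omega$ in either case. $\square$

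We record two consequences. The first gives the exact range for the scheme of [17].

**Corollary 2.3.** *Fix $\alpha,\lambda,r>0$, $\beta,\mu\in(0,1)$, and $\{\alpha_n\}\subset[0,1-\beta]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Consider (1.2) with $\beta_n=\beta$, $\lambda_n=\lambda$ and $r_n=r$. The following are equivalent:*

(a) *for all $H,C,F,A,S,f$ as in Theorem 2.1 and all $x_1\in C$, the sequence $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$;*

(b) *for all such data with $H=\mathbf R^2$, the sequence $\{x_n\}$ converges to some point of $\Omega$;*

(c) *$\lambda\le2\alpha\min\{2,\ 1+\beta/(1-\mu)\}$.*

*For (2.1) with $0<t\le1$, the same equivalence holds with (c) replaced by $\lambda\le\Lambda(\beta,\mu,t)$.*

*Proof.* Here $\delta_n=0$, so Theorem 2.1 shows that (c) implies (a). Clearly (a) implies (b), and (b) implies (c) by Theorem 2.2. $\square$

Without the equilibrium problem, the admissible step can exceed $4\alpha$. The following result extends [17, Corollary 2.2] for $0<\mu<1$.

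**Corollary 2.4.** *Let $A,S,f,\beta,\mu$ and $\alpha_n,\beta_n,\gamma_n$ be as in Theorem 2.1, with $\Omega_0=\operatorname{Fix}(S)\cap VI(C,A)\ne\emptyset$. Suppose that $\lambda_{n+1}-\lambda_n\to0$ and*
$$0<\inf\lambda_n\le\sup\lambda_n<2\alpha\Big(1+\min\Big\{\frac1\mu,\ \frac\beta{(1-\mu)(1-\beta)}\Big\}\Big).$$
*Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Sx_n+(1-\mu)P_C(x_n-\lambda_nAx_n)\big)$$
*converges strongly to $p=P_{\Omega_0}f(p)$. The upper bound cannot be replaced by a larger number.*

*Proof.* The bound equals $\Lambda(\beta,\mu,0)$. By continuity, $\sup\lambda_n<\Lambda(\beta,\mu,t)$ for some $t>0$. Apply Theorem 2.1(i) with this $t$, $F=0$ and $r_n=1$, so that $u_n=x_n$. The last assertion is Theorem 2.2 with $t=0$. $\square$

**Remark 2.5.** We always have $\Lambda>2\alpha$. Also, $\liminf r_n>0$ and $r_{n+1}-r_n\to0$ imply $r_{n+1}/r_n\to1$. Hence Theorem 2.1(i) with $t=1$ contains [17, Theorem 2.1] for $0<\mu<1$. The values $\mu=0$ and $\mu=1$, although allowed in that statement, must be excluded, because $S$ or $A$ then disappears from the iteration. For example, take $C=\mathbf R$, $F=0$, $f\equiv1$ and $x_1=1$. Then $x_n\equiv1$ and $\Omega=\{0\}$, both for $\mu=0$, $S=A=0$ and for $\mu=1$, $S=A=I$.

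**Remark 2.6.** The distance to a solution cannot replace $V$ in Step 4. Let $t=r=1$, $\alpha=\beta=\mu=\gamma=\frac12$ and $\lambda=4\alpha=2$. In $\mathbf C$, put $\zeta=0.8+0.6i$ and take
$$C=\{\xi:\operatorname{Im}(\bar\zeta\xi)\le0\},\quad A\xi=(1-\zeta)\xi,\quad S=I,\quad F(\xi,\xi')=0.12\langle i\xi,\xi'-\xi\rangle.$$
Then $\Omega=\{0\}$. For $x=1+0.12i$ we get $u=1$, $y=1.2\zeta$ and $x^+=0.99+0.24i$. Hence
$$|x^+|^2=1.0377>1.0144=|x|^2.$$
So $x\mapsto x^+$ is not quasi-nonexpansive, although these values of $\lambda,\beta,\mu$ satisfy (1.4).

## 3. Applications

We give longer-step versions of the applications considered in [17]. No optimality is claimed for these special classes of problems. Throughout this section, $S,f,\beta,\mu$ and $\alpha_n,\beta_n,\gamma_n$ are as in Theorem 2.1. We also assume that $x_1\in C$, $\inf\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$.

A mapping $T:C\to C$ is *$\vartheta$-strictly pseudo-contractive*, where $0\le\vartheta<1$, if
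$$\|Tx-Ty\|^2\le\|x-y\|^2+\vartheta\|(x-Tx)-(y-Ty)\|^2\quad\text{for all }x,y\in C.$$

**Theorem 3.1.** *Let $T:C\to C$ be $\vartheta$-strictly pseudo-contractive, let $F$ satisfy (A1)–(A4), and suppose that $\Omega_1=\operatorname{Fix}(S)\cap EP(F)\cap\operatorname{Fix}(T)\ne\emptyset$. Assume that $\inf r_n>0$, $r_{n+1}/r_n\to1$ and*
$$\sup\lambda_n<(1-\vartheta)\min\{2,\ 1+\beta/(1-\mu)\}.$$
*Then the sequences defined by $u_n=T_{r_n}x_n$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\Big(\mu Su_n+(1-\mu)P_C\big((1-\lambda_n)u_n+\lambda_nTu_n\big)\Big)$$
*converge strongly to $p=P_{\Omega_1}f(p)$.*

*Proof.* The mapping $A=I-T$ is $(1-\vartheta)/2$-inverse-strongly monotone [6]. Testing the variational inequality at $x$ with the point $Tx\in C$ shows that $VI(C,A)=\operatorname{Fix}(T)$. Apply Theorem 2.1(i) with $t=1$. $\square$

The second application concerns constrained convex minimization.

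**Theorem 3.2.** *Let $g:H\to\mathbf R$ be convex and Fréchet differentiable with $1/\alpha$-Lipschitz gradient. Suppose that $\Omega_2=\operatorname{Fix}(S)\cap\operatorname{argmin}_Cg\ne\emptyset$ and $\sup\lambda_n<\Lambda(\beta,\mu,0)$. Then the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Sx_n+(1-\mu)P_C(x_n-\lambda_n\nabla g(x_n))\big)$$
*converges strongly to $p=P_{\Omega_2}f(p)$.*

*Proof.* By the Baillon–Haddad theorem [2], $\nabla g$ is $\alpha$-inverse-strongly monotone. Convexity gives $VI(C,\nabla g)=\operatorname{argmin}_Cg$. Apply Corollary 2.4. $\square$

## REFERENCES

[1] B. Abbas and H. Attouch, *Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator*, Optimization, 64 (2015), pp. 2223–2252.

[2] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

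[3] S. Bartz, M. N. Dao and H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim., 82 (2022), pp. 351–373; arXiv:1910.14185.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, 63 (1994), pp. 123–145.

[6] F. E. Browder and W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., 20 (1967), pp. 197–228.

[7] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., 6 (2005), pp. 117–136.

[8] H. Iiduka and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal., 61 (2005), pp. 341–350.

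[9] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[10] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., 16 (2008), pp. 899–912.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., 241 (2000), pp. 46–55.

[12] M. Pappalardo and M. Passacantando, *Gap functions and Lyapunov functions*, J. Global Optim., 28 (2004), pp. 379–385.

[13] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., 75 (2012), pp. 742–750.

[14] M. Santamaria, *Sharp convergence of extended Douglas–Rachford splitting with variable relaxation*, arXiv:2611.29137 (2026).

[15] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).

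[16] S. Takahashi and W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl., 331 (2007), pp. 506–515.

[17] S. Wang, H. Zhou and J. Song, *Viscosity approximation methods for equilibrium problems and fixed point problems of nonexpansive mappings and inverse-strongly monotone mappings*, Methods Appl. Anal., 14 (2007), pp. 405–420.

[18] Y. Xia, H. Leung and J. Wang, *A projection neural network and its application to constrained optimization problems*, IEEE Trans. Circuits Systems I, 49 (2002), pp. 447–458.

[19] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.
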